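\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Matrix-Vector Lower Bound for Near-Stationarity\\ of Non-monotone Rank-based Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-based loss weights sorted individual losses according to a spectrum. Xiao, Ge, Jiang and Yan treat all spectra with one splitting method, whose guarantees concern approximate KKT points of the split problem. We ask whether a method can instead get near an approximately stationary point of the original problem, using a number of matrix-vector products that does not grow with the dimension. We consider $\ell_2$-regularized linear classification with a fixed bounded spectrum and data whose second-moment matrix has norm at most one. For the logistic loss, this is possible if and only if the spectrum is monotone. For every non-monotone spectrum, and for both the logistic and the hinge loss, any randomized algorithm needs in the worst case a number of products linear in the dimension, already at a small constant accuracy and with proportionally many samples. This order is optimal, since it suffices to read the whole data matrix. The result covers the ranked-range loss with an interior range and the human-aligned risk.
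\end{abstract}

\section{Introduction}

Rank-based losses replace the average of the individual losses by a weighted sum of their order statistics. The weights can express risk aversion \cite{acerbi}, insensitivity to outliers \cite{hu}, or human attitudes to extreme outcomes \cite{leqi}. For a linear classifier with $\ell_2$ regularization, the training problem is
\begin{equation}\label{eq:main}
\min_{w\in\R^d}\ F(w)=\Omega(Dw)+\frac\mu2\|w\|^2,\qquad \Omega(z)=\sum_{i=1}^n\sigma_i\,l(z_{[i]}).
\end{equation}
Here $l$ is a nondecreasing loss, $z_{[1]}\le\dots\le z_{[n]}$ are the sorted entries of $z$, and $\mu>0$. Row $i$ of $D\in\R^{n\times d}$ is the $i$-th feature vector multiplied by minus its label.

Xiao, Ge, Jiang and Yan \cite{xiao} split this problem by introducing $z=Dw$. Their ADMM handles convex and nonconvex weights alike. Under assumptions on the iterates, it reaches an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations, and a smoothed variant does so in $O(\epsilon^{-4})$. At such a point, the subgradient of $\Omega$ is taken at a vector $z$ that need not be the margin vector of any classifier. The guarantee therefore does not say that $w$ is close to an approximately stationary point of \eqref{eq:main}. We study the weights for which this stronger conclusion can be reached with a dimension-free number of products with $D$ and $D^\top$.

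\textbf{Related work.}
For nondecreasing weights the problem is convex, and stochastic and Newton-type methods are available \cite{mehta,ssn}. For the ranked-range loss, Yao, Lin and Yang \cite{yao} find nearly critical points of a difference-of-convex decomposition, which is another relaxation of stationarity. For general Lipschitz functions, Goldstein stationarity has dimension-free randomized complexity \cite{zhang}, and a tight bound for zero-respecting methods is now known \cite{korn26}. Tian and So \cite{tian} show that testing stationarity of piecewise affine functions is computationally hard.

The closest result is due to Kornowski and Shamir \cite{ks}. They prove that getting near an approximately stationary point of a general Lipschitz function takes exponentially many calls to a local oracle. We borrow their geometric idea, a sharp bowl with a channel that leaves from a hidden apex. Their theorem does not apply to \eqref{eq:main}. Here the outer function is prescribed and known, only the data are unknown, and products with the data matrix give nonlocal information.

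Randomized matrix-vector lower bounds are known for eigenvalue problems and linear systems \cite{ser,bhsw,dem}. We use the Gaussian conditioning and information-theoretic viewpoint of \cite{ser,bhsw}. Our instance contains a planted sparse vector \cite{dh} hidden by moment matching, as in \cite{dks}. One step of the analysis is an adaptive sensing bound in the spirit of \cite{acd}.

\textbf{Our Contributions.}
Fix a bounded spectrum and $\mu>0$, and normalize the data so that $\|D\|\le\sqrt n$.
\begin{itemize}
\item[1)] For every non-monotone spectrum, and a class of losses containing the logistic and hinge losses, near-stationarity at a small constant accuracy requires order $d$ products when $n$ is a suitable multiple of $d$ (Theorem~\ref{thm:lower}). The bound holds for all randomized algorithms and is tight up to a constant factor.
\item[2)] For the smooth losses in this class, near-stationarity has dimension-free query complexity exactly when the spectrum is monotone (Corollary~\ref{cor:dich}). Monotonicity in either direction suffices, so the boundary is different from convexity.
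\item[3)] Approximate KKT points have dimension-free query complexity for every spectrum. For non-monotone spectra, arbitrarily accurate KKT points can be a fixed distance from all approximately stationary points (Corollary~\ref{cor:sep}).
\end{itemize}

\section{Preliminaries}

Norms are Euclidean or spectral unless indicated otherwise. We write $\varphi$ for the standard Gaussian density in any dimension and $\Phi$ for the standard normal distribution function.

\subsection{Rank-Based Loss}

A \emph{spectrum} is a measurable function $\sigma:[0,1]\to[0,\bar\sigma]$ with integral one, where $\bar\sigma<\infty$. It defines the weights $\sigma_i=\int_{(i-1)/n}^{i/n}\sigma$. We call $\sigma$ \emph{monotone} if it agrees almost everywhere with a nondecreasing or a nonincreasing function.

\textbf{Monotone Spectra}\quad Spectral risks, including the average loss and the conditional value-at-risk, have nondecreasing spectra. The trimmed loss, which discards a fraction of the largest losses, has a nonincreasing spectrum and is generally nonconvex.

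\textbf{Non-monotone Spectra}\quad The average of ranked range \cite{hu} has spectrum $\one_{[\alpha,\beta]}/(\beta-\alpha)$, which is not monotone when $0<\alpha<\beta<1$. The human-aligned risk \cite{leqi} has a quadratic spectrum with its vertex inside $(0,1)$, so it is not monotone unless it is constant.

\subsection{Stationarity and the Query Model}

We use the following assumption throughout. The logistic and hinge losses satisfy it.

\begin{assumption}\label{as}
The loss $l:\R\to[0,\infty)$ is convex, nondecreasing and $1$-Lipschitz. It is differentiable at $0$, with $l'(0)>0$.
\end{assumption}

A \emph{ranking} of $z$ is a permutation $\pi$ such that $z_i<z_j$ implies $\pi(i)<\pi(j)$. The Clarke subdifferential is the convex hull of limits of gradients, and any null set may be avoided in taking these limits \cite[Theorem 2.5.1]{clarke}. Avoiding ties and kinks of $l$ gives
\begin{equation}\label{eq:sub}
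\partial\Omega(z)\subseteq\conv\{(\sigma_{\pi(i)}\ell_i)_{i=1}^n:\ \pi\text{ a ranking of }z,\ \ell_i\in\partial l(z_i)\},
\end{equation}
with equality if $l$ is differentiable. These vectors have norm at most $\bar\sigma/\sqrt n$.

We call $w$ \emph{$\epsilon$-stationary} if
\[
\dist\big(0,\ D^\top\partial\Omega(Dw)+\mu w\big)\le\epsilon,
\]
and \emph{$\epsilon$-near-stationary} if it is within distance $\epsilon$ of an $\epsilon$-stationary point. The set in this definition contains $\partial F(w)$. Our lower bound therefore also holds for Clarke stationarity of $F$ and for any stronger notion.

We always assume $\|D\|\le\sqrt n$, that is, $D^\top D/n\preceq I$. A triple $(z,w,\lambda)$ is an \emph{$\epsilon$-KKT point} if
\begin{equation}\label{eq:kkt}
\sqrt n\,\dist(-\lambda,\partial\Omega(z))\le\epsilon,\qquad \|D^\top\lambda-\mu w\|\le\epsilon,\qquad \|z-Dw\|\le\epsilon\sqrt n .
\end{equation}
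This is the definition of \cite{xiao} in the variable $z/\sqrt n$, for which the constraint matrix has norm at most one. If \eqref{eq:kkt} holds with $z=Dw$, then $w$ is $2\epsilon$-stationary.

An algorithm knows $n,d,\sigma,l$ and $\mu$. A \emph{query} returns $Dq$ or $D^\top r$ for a vector of its choice; we call these right and left queries. Queries may be adaptive and randomized. Between queries, any measurable computation with exact real numbers is free. In particular, sorting and proximal steps on $\Omega$ are free. The model includes the ADMM of \cite{xiao} when its $w$-subproblem is solved by FISTA or L-BFGS, as in their implementation, and the inner products with $D$ and $D^\top$ are counted.

\section{The Complexity of Near-Stationarity}

All proofs are in the appendix.

\subsection{Dimension-Free Upper Bounds}

The following bounds use standard arguments and serve to locate the lower bound. Part (iii) is a penalty argument with the same rate as variable smoothing \cite{bw}.

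\begin{prop}\label{prop:upper}
Let Assumption~\ref{as} hold and let $\epsilon,\delta\in(0,1]$. The constants below depend only on $\sigma,l,\mu$.
\begin{itemize}
\item[(i)] If $\sigma$ is nondecreasing, $O(\epsilon^{-2})$ queries find an $\epsilon$-near-stationary point.
\item[(ii)] If $\sigma$ is nonincreasing and $l$ has a Lipschitz derivative, $O(\epsilon^{-2})$ queries find an $\epsilon$-stationary point.
\item[(iii)] For every $\sigma$, $O(\delta^{-1}\epsilon^{-2})$ queries find $(z,w,\lambda)$ with $-\lambda\in\partial\Omega(z)$, $\|D^\top\lambda-\mu w\|\le\epsilon$ and $\|z-Dw\|\le\delta\sqrt n$. In particular, $O(\epsilon^{-3})$ queries find an $\epsilon$-KKT point.
\end{itemize}
\end{prop}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as} hold, let $\mu>0$, and let $\sigma$ be a non-monotone spectrum. There are constants $\epsilon_0,c>0$ and $n_0$, depending only on $\sigma,l,\mu$, such that every $n\ge n_0$ admits a dimension $d\in[cn,n]$ with the following property. For every randomized algorithm making at most $cd$ queries, there is $D\in\R^{n\times d}$ with $\|D\|\le\sqrt n$ on which the output is $\epsilon_0$-near-stationary with probability at most $1/10$.
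\end{theorem}

With $d$ queries an algorithm learns $D$ and can output a global minimizer. The order in Theorem~\ref{thm:lower} is thus optimal. Together with Proposition~\ref{prop:upper}(i) and (ii), the theorem gives a classification.

\begin{corollary}\label{cor:dich}
Let Assumption~\ref{as} hold and let $l$ have a Lipschitz derivative. The number of queries needed to find an $\epsilon$-near-stationary point with probability $1/2$ is bounded independently of $n$ and $d$, for every $\epsilon>0$, if and only if $\sigma$ is monotone.
\end{corollary}

Now apply the theorem to the algorithm of Proposition~\ref{prop:upper}(iii) with $\delta=\epsilon/\sqrt n$. It makes $O(\sqrt n\,\epsilon^{-3})$ queries, which is less than $cd$ for large $n$. This separates the two notions even for the unscaled residuals of \cite{xiao}.

\begin{corollary}\label{cor:sep}
Under the assumptions of Theorem~\ref{thm:lower}, for every $\epsilon>0$ there are a matrix $D$ with $\|D\|\le\sqrt n$ and a triple satisfying
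\[
-\lambda\in\partial\Omega(z),\qquad\|D^\top\lambda-\mu w\|\le\epsilon,\qquad\|z-Dw\|\le\epsilon,
\]
such that $w$ is not $\epsilon_0$-near-stationary.
\end{corollary}

\section{The Hard Instance}\label{sec:hard}

\subsection{A Window of Ranks}

We call $a\in(0,1)$ a Lebesgue point of $\sigma$ if $\int_{a-h}^{a+h}|\sigma-\sigma(a)|=o(h)$ as $h\to0$. Almost every point is one. Non-monotonicity enters the proof only through the next lemma.

\begin{lemma}\label{lem:window}
If $\sigma$ is not monotone, it has Lebesgue points $a<b$ with the following properties, where $m=(b-a)^{-1}\int_a^b\sigma$:
\begin{itemize}
\item[(W1)] $J(a,b):=\int_0^1\sigma(a+(b-a)\tau)\,\Phi^{-1}(\tau)\,d\tau>0$;
\item[(W2)] for some $\iota\in\{\pm1\}$ and $\Delta>0$, both $\iota(\sigma(a)-m)\ge\Delta$ and $\iota(\sigma(b)-m)\ge\Delta$.
\end{itemize}
\end{lemma}

Think of a tied group of samples occupying the ranks in $[a,b]$. By (W1), spreading the group with Gaussian noise increases the loss at a linear rate. By (W2), a sample that leaves the group gets a weight on the same side of the average, whether it leaves upward or downward.

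Fix such a window. Put $n_-=\lfloor an\rfloor$, $N=\lfloor bn\rfloor-n_-$ and $n_+=n-n_--N$. Define
\[
\varsigma_j=\sigma_{n_-+j}\quad(1\le j\le N),\qquad \omega(g)=\sum_{j=1}^N\varsigma_jg_{[j]},\qquad J_0=\tfrac14(b-a)J(a,b).
\]

\subsection{The Data Matrix}

Let $K\ge3$ be a large constant, and let $p\in(0,1/2]$ and $\gamma>0$ be small constants. Set $k=\lfloor N/K\rfloor$, $d=2k+1$ and $s=\sqrt{(1+p)/p}$. Draw independently a standard Gaussian matrix $G=[G_1,G_2]$ with two $N\times k$ blocks, a standard Gaussian $\xi\in\R^k$, a uniform unit vector $v\in\R^k$, and a set $S\subseteq\{1,\dots,N\}$ containing each index independently with probability $p$. Define
\begin{equation}\label{eq:M}
u^0=s(\one_S-p\one),\qquad u=u^0+pG_2v,\qquad M=uv^\top+G_2(I-vv^\top).
\end{equation}
The entries of $u=Mv$ are independent, with mean zero and variance one. For $0\le\eta\le4^{-N}$, let
\[
f=G_1\xi+\eta\theta,\qquad \theta_i=4^i\ \ (i\in S),\qquad\theta_i=0\ \ (i\notin S).
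\]
Write $w=(t,x_1,x_2)\in\R\times\R^k\times\R^k$. The instance is $D=\gamma B$, where
\begin{equation}\label{eq:B}
Ww=\frac tk f+G_1x_1+Mx_2,\qquad Bw=-t\one_n+p\,\big(-t\one_{n_-},\ Ww,\ t\one_{n_+}\big).
\end{equation}

The first feature places the middle $N$ rows in the window. Gaussian directions form a sharp bowl, while $v$ has a nonzero slope of constant sign. If $\eta=0$, all middle rows can tie at once, and the tie makes the subdifferential large. For any $\eta>0$, the rows in $S$ cross the other rows one at a time. As the next proposition shows, this leaves no stationary point at the apex.

Let $\mathcal E$ be the event that
\begin{equation}\label{eq:E}
\|G\|\le3\sqrt N,\quad\|\xi\|\le2\sqrt k,\quad\big||S|-pN\big|\le p^2N,\quad\omega(Gh)\ge J_0\|h\|\ \ \forall h\in\R^{2k}.
\end{equation}

\begin{prop}\label{prop:land}
Under the assumptions of Theorem~\ref{thm:lower}, there are $K,p,\gamma,\epsilon_0$, depending only on $\sigma,l,\mu$, such that $\Pr(\mathcal E)\to1$ as $n\to\infty$ and the following holds for large $n$. On $\mathcal E$, for every $\eta\in(0,4^{-N}]$, we have $\|D\|\le\sqrt n$, and every $\epsilon_0$-near-stationary point $(\hat t,\hat x_1,\hat x_2)$ satisfies
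\begin{equation}\label{eq:corr}
\hat x_2\ne0,\qquad|\ip v{\hat x_2}|\ge2p^2\|\hat x_2\|.
\end{equation}
\end{prop}

\subsection{What the Queries Reveal}

A successful algorithm must therefore find a vector correlated with $v$. It could learn about $v$ from the perturbation $\eta\theta$, which encodes $S$, or from $M$. The next two lemmas rule out these routes.

\begin{lemma}\label{lem:offset}
Let $T<k\le N$, and let $A\in\R^{N\times k}$ and $x\in\R^k$ be independent and standard Gaussian. Fix a deterministic algorithm that is given $Ax+e$ and makes $T$ queries to $A$, where $e\in\R^N$ is a fixed vector unknown to it. As $e\to0$, the law of its output converges in total variation to the law for $e=0$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
Fix $p\in(0,1/2]$, $K'\ge1$ and $\beta>0$. There is $c'>0$ such that the following holds for large $k$ and $k\le N\le K'k$. An algorithm making at most $c'k$ queries to the matrix $M$ in \eqref{eq:M} outputs $\hat x\ne0$ with $|\ip v{\hat x}|\ge\beta\|\hat x\|$ with probability at most $1/100$.
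\end{lemma}

\section{Conclusion}

A dimension-free guarantee for all spectra is possible for $\epsilon$-KKT points, but it cannot be strengthened to near-stationarity. For smooth losses satisfying Assumption~\ref{as}, the strengthening is possible exactly for monotone spectra.

The result has limitations. It counts matrix-vector products, so a direct factorization of $D$ is not a unit-cost step. It normalizes $\|D\|$ and makes no claim for data with rows of norm at most one. The constants are not optimized, and the perturbation $\eta$ may depend on the algorithm and be extremely small. Weights that depend on a reference point are not covered. For the hinge loss, the case of a nonconstant nonincreasing spectrum remains open.

\section*{Appendix}
\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $F_\pi(w)=\sum_i\sigma_{\pi(i)}l((Dw)_i)+\frac\mu2\|w\|^2$. Each step below uses two queries.

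(i) By the rearrangement inequality, $F=\max_\pi F_\pi$ is $\mu$-strongly convex. Its minimizer $w^*$ is $0$-stationary. Run the subgradient method from $w^1=0$ with steps $1/(\mu j)$. By induction $\|w^j\|\le\bar\sigma/\mu$, so the subgradients have norm at most $2\bar\sigma$. Hence
\[
\|w^{j+1}-w^*\|^2\le(1-2/j)\|w^j-w^*\|^2+4\bar\sigma^2/(\mu j)^2.
\]
Induction gives $\|w^j-w^*\|^2\le4\bar\sigma^2/(\mu^2j)$ for $j\ge3$.

(ii) Now $F=\min_\pi F_\pi$, and any ranking of $Dw$ attains the minimum. If $l'$ is $L$-Lipschitz, then $\nabla F_\pi$ is Lipschitz with constant $L_1=\bar\sigma L+\mu$. Choose a ranking $\pi$ of $Dw$ and take a gradient step on $F_\pi$ with step size $1/L_1$. This decreases $F$ by at least $\|\nabla F_\pi(w)\|^2/(2L_1)$. Since $F(0)=l(0)$ and $F\ge0$, a gradient of norm at most $\epsilon$ appears within $O(\epsilon^{-2})$ steps. Equality in \eqref{eq:sub} shows that the point is $\epsilon$-stationary.

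(iii) Put $\rho=\bar\sigma/(\delta n)$ and
\[
\Psi(w,z)=\Omega(z)+\tfrac\rho2\|z-Dw\|^2+\tfrac\mu2\|w\|^2 .
\]
Starting from $w=0$, alternate exact minimization in $z$ with a gradient step in $w$ of step size $1/L_2$, where $L_2=\bar\sigma/\delta+\mu$. After a $z$-step, $\lambda=\rho(z-Dw)$ satisfies $-\lambda\in\partial\Omega(z)$. Thus $\|z-Dw\|\le\bar\sigma/(\rho\sqrt n)=\delta\sqrt n$. The $w$-step decreases $\Psi$ by at least $\|\mu w-D^\top\lambda\|^2/(2L_2)$. The claim follows from $\Psi(0,0)=l(0)$ and $\Psi\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

The restriction of $\sigma$ to its Lebesgue points is not monotone. So there are Lebesgue points $t_1<t_2<t_3$ at which $\sigma(t_2)$ is strictly above, or strictly below, both other values. This proof uses only boundedness and measurability. The map $\sigma(\tau)\mapsto-\sigma(1-\tau)$ exchanges the two cases and preserves (W1) and (W2) for the reflected window. We may therefore fix $\kappa$ with $\sigma(t_1),\sigma(t_3)<\kappa<\sigma(t_2)$.

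Let $H(\tau)=\int_0^\tau(\sigma-\kappa)$, and let $t_0$ be its first minimizer on $[t_1,t_2]$. Since $H'(t_1)<0<H'(t_2)$, we have $t_0>t_1$ and $H(t_0)<H(t_2)$. Since $H>H(t_0)$ on $[t_1,t_0)$, there are Lebesgue points $a<t_0$ arbitrarily close to $t_0$ with $\sigma(a)<\kappa$. Choose one with $H(a)<H(t_2)$.

Let $m(\tau)$ be the average of $\sigma$ on $[a,\tau]$, with $m(a)=\sigma(a)$. This function is continuous, and $m'(\tau)=(\sigma(\tau)-m(\tau))/(\tau-a)$ at Lebesgue points $\tau>a$. Its maximum $m^*$ on $[a,t_3]$ satisfies $m^*\ge m(t_2)>\kappa$, so it is not attained at $a$. It is not attained at $t_3$ either, since then $m'(t_3)<0$. Let $b^*\in(a,t_3)$ be the last maximizer.

The Lipschitz function $U(\tau)=\int_a^\tau(\sigma-m^*)$ is nonpositive on $[a,b^*]$, vanishes at both ends, and is negative just after $a$. Using $\int_0^1\Phi^{-1}=0$ and integrating by parts,
\[
J(a,b^*)=-\frac1{(b^*-a)^2}\int_a^{b^*}U(\tau)\,(\Phi^{-1})'\Big(\frac{\tau-a}{b^*-a}\Big)d\tau>0 .
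\]
Since $m<m^*$ on $(b^*,t_3]$, there are Lebesgue points $b>b^*$ arbitrarily close to $b^*$ with $m'(b)<0$, that is, $\sigma(b)<m(b)$. The quantity $J(a,b)$ is the integral of $\sigma$ against a kernel that is $L^1$-continuous in $b$. For $b$ close enough to $b^*$, we thus have $J(a,b)>0$ and $m(b)>\kappa>\sigma(a)$. \qed

\subsection{Proof of Proposition~\ref{prop:land}}

\subsubsection{The event $\mathcal E$}

The first three conditions in \eqref{eq:E} hold with probability tending to one, by the law of large numbers and the Gaussian bound $\Pr(\|G\|>\sqrt N+\sqrt{2k}+\tau)\le e^{-\tau^2/2}$.

For standard Gaussian $g\in\R^N$, the expected $L^1$ distance from its empirical quantile function to $\Phi^{-1}$ tends to zero. As $\sigma$ is bounded, $\E\,\omega(g)\to4J_0$. Sorting is nonexpansive, so $\omega$ is $(\bar\sigma/\sqrt N)$-Lipschitz. For large $n$ and each unit $h$, Gaussian concentration gives
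\[
\Pr(\omega(Gh)<2J_0)\le\exp\big(-NJ_0^2/(2\bar\sigma^2)\big).
\]
Take a net of the unit sphere with radius $r_0=\min\{1,J_0/(3\bar\sigma)\}$ and at most $(3/r_0)^{2k}$ points. If $K$ is large, depending only on $\sigma$, then $\omega(Gh)\ge2J_0$ on the whole net with probability tending to one. Together with $\|G\|\le3\sqrt N$ and homogeneity, this gives the last condition.

\subsubsection{The linear loss}

In the rest of this proof we work on $\mathcal E$, and constants in $O(\cdot)$ depend only on $\sigma$. We take $p$ small depending on $\sigma$, and then $n$ large. We have $\|u^0\|=O(\sqrt N)$ and $\|f\|/k=o(\sqrt N)$, so $\|W\|$ and $\|B\|$ are $O(\sqrt N)$. Let $\Lambda(w)$ be the convex hull of the vectors $(\sigma_{\pi(i)})_i$ over rankings $\pi$ of $Bw$.

\begin{lemma}\label{lem:lin}
Let $0<\eta\le4^{-N}$. If $\lambda\in\Lambda(w)$ and $\|B^\top\lambda+w\|\le p^2$, then $\|x_2\|\le1/2$ and $|\ip v{x_2}|\ge3p^2$.
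\end{lemma}

\begin{proof}
\emph{Reduction to the window.} Write $x=(x_1,x_2)$. Since $\sum_i\lambda_i=1$ and $\|\lambda\|\le\bar\sigma/\sqrt n$, the hypothesis and \eqref{eq:B} give $t=1+O(p)$ and $\|x\|=O(p)$. This proves the first claim. It also gives $\|Ww\|=O(p\sqrt N)$, so only $O(p^2N)$ middle rows have $|(Ww)_i|\ge t$.

A ranking of $Bw$ induces a ranking $\pi'$ of $Ww$. A middle row with $|(Ww)_i|<t$ lies strictly between the two outer groups and has weight $\varsigma_{\pi'(i)}$. Hence the middle block of $\lambda$ is within $O(p/\sqrt N)$ of a convex combination $\lambda'$ of vectors $(\varsigma_{\pi'(i)})_i$, where $\pi'$ ranges over rankings of $Ww$. Dividing the $x$-components of the hypothesis by $p$ gives
\begin{equation}\label{eq:star}
\big\|[G_1,M]^\top\lambda'+x/p\big\|=O(p).
\end{equation}

Set $y=\ip v{x_2}$, $\tilde x=(x_1+t\xi/k,\ x_2-yv)$ and $h=\tilde x+py\,(0,v)$. Then
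\begin{equation}\label{eq:Ww}
Ww=Gh-spy\,\one+\delta,\qquad
\delta_i=\begin{cases}sy+(\eta t/k)4^i,&i\in S,\\0,&i\notin S.\end{cases}
\end{equation}

\emph{Case 1: $\|\tilde x\|>\sqrt p\,|y|$.} Let $e=\tilde x/\|\tilde x\|$ and $g=Gh/\|h\|$. Since $e\perp(0,v)$, we have $[G_1,M]e=Ge$. Also $\|e-h/\|h\|\|=O(\sqrt p)$.

Fix a ranking $\pi'$ of $Ww$. By \eqref{eq:Ww}, it orders the rows outside $S$ according to $g$. Clip $g$ to $[-p^{-1/2},p^{-1/2}]$. Then change its entries on $S$, within this interval, so that $\pi'$ is a ranking of the resulting vector $g'$. We have
\[
\|g-g'\|_1\le\sqrt p\,\|g\|^2+2|S|/\sqrt p=O(\sqrt p\,N).
\]
The functions $\omega$ and $g\mapsto\sum_i\varsigma_{\pi'(i)}g_i$ agree at $g'$, and both are $(\bar\sigma/n)$-Lipschitz in $\ell_1$. Averaging over $\pi'$ and using \eqref{eq:E},
\[
\ip{\lambda'}{Ge}\ge\omega(g)-O(\sqrt p)\ge J_0-O(\sqrt p).
\]
Moreover, $\ip xe\ge\|\tilde x\|-t\|\xi\|/k\ge-O(k^{-1/2})$. Taking the inner product with $e$ in \eqref{eq:star} gives a contradiction. So this case does not occur.

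\emph{Case 2: $\|\tilde x\|\le\sqrt p\,|y|$.} Now $\|h\|\le2\sqrt p\,|y|$. Call a row $i$ \emph{exceptional} if $|(Gh)_i|>s|y|/4$, or if $i\in S$ and $|\delta_i|\le s|y|/2$.

If $y=0$, then $h=0$ and $\delta_i>0$ on $S$, so no row is exceptional. If $y\ne0$, the first condition holds for at most $16\|Gh\|^2/(sy)^2=O(p^2N)$ rows, because $s^2\ge1/p$. The second forces $(\eta t/k)4^i\in[s|y|/2,\,3s|y|/2]$, and so holds for at most one row.

By \eqref{eq:Ww}, a nonexceptional row in $S$ lies strictly above, or strictly below, all nonexceptional rows outside $S$. In any ranking $\pi'$, it is therefore among the lowest or highest $2pN$ middle rows. Its weight is the integral of $\sigma$ over a cell of length $1/n$ lying within $3p$ of $a$ or of $b$. Different rows use different cells. The Lebesgue point property and (W2) give
\[
\iota\sum_{i\in S}\Big(\varsigma_{\pi'(i)}-\frac mn\Big)\ge\frac{|S|\Delta}n-o(p)-O(p^2)\ge p(b-a)\Delta-o(p).
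\]
Here $o(p)$ refers to $p\to0$ and is uniform over $\pi'$ and $n\ge p^{-2}$. Since $\sum_j\varsigma_j=Nm/n+O(1/n)$ and $||S|-pN|\le p^2N$, the same lower bound holds for $\iota\ip{\lambda'}{\one_S-p\one}$. Also $|\ip{\lambda'}{pG_2v}|=O(p)$. Therefore
\[
\iota\ip{\lambda'}u\ge\tfrac12(b-a)\Delta\sqrt p .
\]
The inner product with $(0,v)$ in \eqref{eq:star} gives $|\ip{\lambda'}u+y/p|=O(p)$. Thus $|y|\ge\frac12(b-a)\Delta p^{3/2}-O(p^2)\ge3p^2$.
\end{proof}

\subsubsection{General losses}

Fix $p$ as above. For small $\gamma$ we have $\|D\|\le\sqrt n$. Let $\epsilon_0\le\gamma$, and suppose that $\|D^\top\nu+\mu w\|\le\epsilon_0$ with $\nu\in\partial\Omega(Dw)$. Then $\|w\|=O(\gamma/\mu)$ and $\|Dw\|=O(\gamma^2/\mu)\sqrt n$.

All subgradients of $l$ lie in $[0,1]$, and they tend to $l'(0)$ as the argument tends to $0$. By Markov's inequality, there is a function $\psi(\gamma)\to0$ as $\gamma\to0$, independent of $n$, such that
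\[
\frac1n\sum_i(\ell_i-l'(0))^2\le\psi(\gamma)^2\quad\text{whenever }\ell_i\in\partial l((Dw)_i).
\]
By \eqref{eq:sub}, some $\lambda\in\Lambda(w)$ satisfies $\|\nu-l'(0)\lambda\|\le\bar\sigma\psi(\gamma)/\sqrt n$. Put $w'=\mu w/(\gamma l'(0))$. Then $\Lambda(w')=\Lambda(w)$ and
\[
\|B^\top\lambda+w'\|\le\frac{\epsilon_0/\gamma+O(\psi(\gamma))}{l'(0)} .
\]
Choose $\gamma$, and then $\epsilon_0$, so that this bound and $\mu\epsilon_0/(\gamma l'(0))$ are both at most $p^2$. Lemma~\ref{lem:lin} applies to $w'$. After the same rescaling, a point within $\epsilon_0$ of $w$ is within $p^2$ of $w'$. Its last block then has norm at most one, and its inner product with $v$ has absolute value at least $2p^2$. This proves \eqref{eq:corr}, which is invariant under rescaling. \qed

\subsection{Proof of Lemma~\ref{lem:offset}}

We reveal extra information so that each query leaves a smaller problem of the same form. This makes the density of the transcript explicit.

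For $c\in\R^N$, let $\nu^c_{N,k}$ be the measure $\delta(Ax-c)\varphi(A)\varphi(x)\,dA\,dx$, where $\delta$ is the Dirac delta. Explicitly, $x\ne0$ has weight $\varphi(x)\|x\|^{-N}\varphi(c/\|x\|)\,dx$, and given $x$, the matrix $A$ is standard Gaussian conditioned on $Ax=c$. Its total mass $V_{N,k}(c)\in(0,\infty]$ is lower semicontinuous in $c$ by Fatou's lemma. The joint law of $f=Ax+e$ and $(A,x)$ is $df\,\nu^{f-e}_{N,k}(dA,dx)$. For $k\ge2$ and every $c$, there are two decompositions.

\emph{Right step.} Fix a unit $q\in\R^k$. Write $x=\alpha q+x'$ with $x'\perp q$. Let $h=Aq$, and let $A'$ be the restriction of $A$ to $q^\perp$. Almost everywhere $x'\ne0$, so the constraint $A'x'=c-\alpha h$ can be solved in the variables $A'$. This gives
\begin{equation}\label{eq:R}
\nu^c_{N,k}=\varphi(h)\varphi(\alpha)\,dh\,d\alpha\ \nu^{c-\alpha h}_{N,k-1}(dA',dx').
\end{equation}

\emph{Left step.} Fix a unit $r\in\R^N$. Let $\Pi$ project onto $r^\perp$, and put $g=A^\top r$. One of the constraints is $\ip gx=\ip rc$. By the coarea formula, the measure $\delta(\ip gx-\ip rc)\,dg\,dx$ can be integrated in either order; the sets $\{g=0\}$ and $\{x=0\}$ are null since $k\ge2$. Fix $g$ first. Then $x=\alpha q+x'$, where $q=g/\|g\|$, $\alpha=\ip rc/\|g\|$ and $x'\perp q$, and the Jacobian factor is $1/\|g\|$. Let $h=\Pi Aq$, and let $A'$ be the restriction of $\Pi A$ to $q^\perp$. Treating the remaining rows as in the right step gives
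\begin{equation}\label{eq:L}
\nu^c_{N,k}=\varphi(g)\varphi(h)\frac{\varphi(\alpha)}{\|g\|}\,dg\,dh\ \nu^{\Pi c-\alpha h}_{N-1,k-1}(dA',dx').
\end{equation}

At a right query we reveal $(h,\alpha)$, and at a left query we reveal $(g,h)$. After either step, all of $A$ outside the block $A'$ is known. Any later query can be answered by one unit query to that block, in coordinates chosen measurably from the history. So the output is a function of the enlarged transcript, which consists of $f$ and the revealed variables.

For each sequence of query types, these transcripts lie in a Euclidean space. Iterating \eqref{eq:R} and \eqref{eq:L} shows that the transcript has a Lebesgue density $\phi_e$. It is the product of the displayed factors and one final mass $V_{N',k-T}(c_T)$, where $c_T$ is the last constraint vector and $N'$ is its dimension.

Fix a transcript in which every $g$ is nonzero. It determines the queries, independently of $e$. The successive vectors $c$, and the numbers $\alpha$ in left steps, are affine in $e$. The displayed factors are therefore positive and continuous in $e$, and $\liminf_{e\to0}\phi_e\ge\phi_0$ almost everywhere. Both functions are probability densities, so their total variation distance is $\int(\phi_0-\phi_e)_+$. This tends to zero by dominated convergence. \qed

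\subsection{Proof of Lemma~\ref{lem:sparse}}

In this proof, $C$ and the constants in $O(\cdot)$ depend only on $p$. Let $T=\lfloor c'k\rfloor$. We may assume that the algorithm is deterministic, that its left queries $r_j$ are orthonormal, and that its right queries $q_j$ are orthonormal. By adding one right query, we may also assume that the output is in the span of the $q_j$.

Put $a_j=\ip v{q_j}$ and $A_j=\sum_{i\le j}a_i^2$. Fix $0<\rho\le\min\{\beta^2,1/2\}$. Stop the interaction before answering the first right query with $A_j\ge\rho$, and let $\mathcal A$ be the event that this happens. It suffices to bound the probability of $\mathcal A$.

Let $P$ be the law of $v$ and the stopped transcript. Let $Q$ be the corresponding law when $u$ is replaced by a standard Gaussian vector, independent of $v$ and $G_2$. Under $Q$, the matrix $M$ is independent of $v$, and so is the span of the right queries of the unstopped algorithm. If $T+1\le\rho k/8$, Chernoff bounds give
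\begin{equation}\label{eq:null}
Q(\mathcal A)\le\Pr(\chi^2_{T+1}\ge\rho k/2)+\Pr(\chi^2_k\le k/2)\le2e^{-\rho k/16}.
\end{equation}
We will prove that
\begin{equation}\label{eq:KL}
\KL(P\|Q)\le C(T+N\rho^2).
\end{equation}
Data processing applied to the indicator of $\mathcal A$ then gives
\[
P(\mathcal A)\le\frac{\KL(P\|Q)+\log2}{\log(1/Q(\mathcal A))}\le\frac{C(c'k+K'k\rho^2)+\log2}{\rho k/16-\log2}.
\]
This is at most $1/100$ if we choose $\rho$ small, then $c'$ small, and then $k$ large.

\emph{Step 1: simulating the queries.} We show that, given $v$, the stopped transcript can be generated from one noisy observation
\[
Y=\sqrt\rho\,u+\sqrt{1-\rho}\,\zeta,\qquad\zeta\sim\mathcal N(0,I_N),
\]
the adaptive measurements $\ip{r_j}u$, and independent randomness. The rule is the same under $P$ and $Q$.

Condition on $u$, $v$ and the history. Let $\mathcal L$ be the span of the previous left queries, and let $\mathcal R$ be the span of $v$ and the previous right queries. The block of $M$ from $\mathcal R^\perp$ to $\mathcal L^\perp$ is standard Gaussian, and the rest of $M$ is determined. This follows by induction, since each query reveals one row or column of that block after a rotation determined by the conditioning.

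For a left query $r$, the projection of $M^\top r$ onto $\mathcal R$ is determined by $v$, the history and $\ip ru$. Its other component is a fresh Gaussian. So this answer can be simulated.

For a right query $q_j$, the projection of $Mq_j$ onto $\mathcal L$ is known. The projection of $q_j$ onto $\mathcal R$ is $a_j(v-\sum_{i<j}a_iq_i)/(1-A_{j-1})$. Hence the component of $Mq_j$ in $\mathcal L^\perp$ is distributed as that of
\begin{equation}\label{eq:right}
\frac{a_j}{1-A_{j-1}}\Big(u-\sum_{i<j}a_iMq_i\Big)+\sqrt{1-\frac{a_j^2}{1-A_{j-1}}}\ \zeta_j,
\end{equation}
where $\zeta_j$ is a fresh standard Gaussian vector.

Let $Z$ be a Brownian bridge in $\R^N$ with $Z(0)=0$ and $Z(1)=u$. Put $R_j=(Z(A_j)-Z(A_{j-1}))/a_j$, or take a fresh standard Gaussian vector if $a_j=0$. Use the component of $R_j$ in $\mathcal L^\perp$ as the unknown part of the answer. By the Markov property, $R_j$ has conditional law \eqref{eq:right} with $R_i$ in place of $Mq_i$. Since $\mathcal L$ only grows, $R_i$ and the simulated $Mq_i$ have the same component in the current $\mathcal L^\perp$. The simulation is therefore exact.

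Before stopping, it uses $Z$ only on $[0,\rho]$. That part of the path is a function of $Z(\rho)$ and an independent bridge. Finally, $Y=Z(\rho)/\sqrt\rho$ has the stated law given $u$.

Extend the measurements to exactly $T$ orthonormal ones. By data processing and the chain rule, $\KL(P\|Q)$ is at most the divergence between the laws of $Y$, plus the expected divergence between the laws of the measurements given $Y$, $v$ and the independent randomness.

\emph{Step 2: the noisy observation.} Put $\tau=\rho(1-p^2)$ and $U=u^0_1/\sqrt{1-p^2}$. The variable $U$ is bounded and centered. Under $P$, the coordinates of $Y$ are independent, with the law of $\sqrt\tau\,U+\sqrt{1-\tau}\,\zeta_1$. Under $Q$, they are standard normal. For an independent copy $U'$ of $U$, a Gaussian integral gives the $\chi^2$-divergence of one coordinate as
\[
\E\Big[\frac1{\sqrt{1-\tau^2}}\exp\Big(\frac{2\tau UU'-\tau^2(U^2+U'^2)}{2(1-\tau^2)}\Big)\Big]-1=O(\tau^2).
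\]
Thus $Y$ contributes $O(N\rho^2)$ to \eqref{eq:KL}.

Under $Q$, the law of $u$ given $Y$ is $\mathcal N(\sqrt\rho\,Y,(1-\rho)I)$. Under $P$, its law given $(Y,u^0)$ is $\mathcal N(\bar u,\alpha^2I)$, where
\[
\bar u=\frac{(1-\rho)u^0+p^2\sqrt\rho\,Y}{1-\tau},\qquad\alpha^2=\frac{p^2(1-\rho)}{1-\tau}\in[p^2/2,p^2].
\]
Given $Y$, the coordinates of $\bar u$ are independent, and each lies in an interval of length at most $s$. Let $\hat u=\E_P[\bar u\mid Y]$.

The posterior of $u^0_i$ is its prior tilted by $\exp\big((\sqrt\rho\,Y_iu^0_i-\rho(u^0_i)^2/2)/(1-\tau)\big)$. Its mean has bounded first and second derivatives in the two tilt coefficients, because $u^0_i$ is bounded. At zero tilt the mean is $0$, and its derivative in the linear coefficient is the variance $1-p^2$. So
\[
\E_P[u^0_i\mid Y]=(1-p^2)\sqrt\rho\,Y_i+O(\rho(1+Y_i^2)).
\]
It follows that $\hat u_i=\sqrt\rho\,Y_i+O(\rho(1+Y_i^2))$, and hence
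\begin{equation}\label{eq:mean}
\E_P\|\hat u-\sqrt\rho\,Y\|^2=O(N\rho^2).
\end{equation}

\emph{Step 3: the adaptive measurements.} Condition on $Y$, $v$ and the independent randomness. Each $r_j$ is now a function of the earlier measurements. Put $X_j=\ip{r_j}{\bar u-\hat u}$. Given $\bar u$ and the past, measurement $j$ has law $\mathcal N(\ip{r_j}{\bar u},\alpha^2)$ under $P$. Given the past, it has law $\mathcal N(\sqrt\rho\ip{r_j}Y,1-\rho)$ under $Q$. By convexity, the chain rule and orthonormality, the divergence of the measurements is at most
\begin{equation}\label{eq:meas}
CT+\E\sum_j\ip{r_j}{\bar u-\sqrt\rho\,Y}^2\le CT+2\,\E\|X\|^2+2\|\hat u-\sqrt\rho\,Y\|^2 .
\end{equation}

It remains to show that $\E\|X\|^2\le CT$. Let $\kappa=1/(3s^2)$, so that $\kappa\le1/(4\alpha^2)$. First suppose that the directions $r_j$ are fixed. With $g\sim\mathcal N(0,I_T)$, Hoeffding's lemma gives
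\begin{equation}\label{eq:fixed}
\E_{\bar u}e^{3\kappa\|X\|^2}=\E_g\E_{\bar u}e^{\sqrt{6\kappa}\ip gX}\le\E_ge^{\|g\|^2/4}=2^{T/2}.
\end{equation}
For adaptive directions, consider the centered measurements $o_j=\ip{r_j}{u-\hat u}$. A value of $o\in\R^T$ fixes all directions. Given $\bar u$, the density of $o$ is $(2\pi\alpha^2)^{-T/2}\exp(-\|o-X\|^2/(2\alpha^2))$. Moreover,
\[
\frac{\|o-X\|^2}{2\alpha^2}\ge2\kappa\|o-X\|^2\ge\kappa\|o\|^2-2\kappa\|X\|^2 .
\]
Integrate over $\bar u$ first, with $o$ fixed, and apply \eqref{eq:fixed}. This gives
\[
\E e^{\kappa\|X\|^2}\le(2\pi\alpha^2)^{-T/2}\,2^{T/2}\int e^{-\kappa\|o\|^2}do=(\alpha^2\kappa)^{-T/2}.
\]
Jensen's inequality yields $\E\|X\|^2\le CT$. Together with \eqref{eq:mean}, \eqref{eq:meas} and the contribution of $Y$, this proves \eqref{eq:KL}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $K,p,\gamma,\epsilon_0$ from Proposition~\ref{prop:land}. Take $c'<1$ from Lemma~\ref{lem:sparse} with $K'=2K$ and $\beta=2p^2$. Choose $c>0$ so that $cd\le c'k$ and $cn\le d\le n$ for large $n$.

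Run an algorithm with at most $cd$ queries on the random matrix $D$. A query to $D$ can be answered from $f$, one query to $G_1$ and one query to $M$. Let $P_\eta$ be the probability that the output satisfies \eqref{eq:corr}.

For $\eta=0$, the pair $(f,G_1)$ is independent of $(M,v)$ and can be treated as internal randomness. Lemma~\ref{lem:sparse} gives $P_0\le1/100$.

Now condition on $G_2$, $v$, $S$ and the algorithm's random seed. Lemma~\ref{lem:offset} applies with $A=G_1$, $x=\xi$ and $e=\eta\theta$. So the conditional probability of \eqref{eq:corr} converges to its value at $\eta=0$. By dominated convergence, $P_\eta\to P_0$. Fix $\eta\in(0,4^{-N}]$ with $P_\eta\le1/20$.

For large $n$ we have $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$, Proposition~\ref{prop:land} shows that $\|D\|\le\sqrt n$ and that an $\epsilon_0$-near-stationary output satisfies \eqref{eq:corr}. The success probability conditional on $\mathcal E$ is therefore at most $1/10$. Hence it is at most $1/10$ for some fixed matrix $D$ with $\|D\|\le\sqrt n$. \qed

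\end{document}
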